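# Understanding the Cost of Estimating Bias in Anomaly Detection

Claude

*Autonomous unpublished manuscript*

## Abstract

Training an anomaly detector on a few labeled anomalies can raise its recall on some anomaly classes and lower it on others. The *relative scoring bias* $\xi$ measures this effect as the difference in recall between two detectors at a common false positive rate. Under Lipschitz assumptions, Ye, Chen and Zheng (2021) bounded the validation sample size needed to estimate $\xi$ by $O(\alpha^{-2}\epsilon^{-2}\log(1/\delta))$, where $\alpha$ is the fraction of anomalies. We prove a guarantee for the same estimator that needs no assumption on the scores and adapts to their joint distribution. The error is at most $\epsilon$ with probability $1-\delta$ as soon as
$$nI_\epsilon\ \ge\ \log(1/\delta)+2\log\log(e/\delta)+6,$$
where $I_\epsilon$ is the least Kullback–Leibler cost of changing $\xi$ by more than $\epsilon$. The exponent $I_\epsilon$ is exact whenever the abnormal scores are continuous, and a two-point lower bound holds at every distribution. As consequences, we determine the minimax sample complexity under the Lipschitz assumptions and obtain finite sample bounds for correlated detectors.

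## 1 Introduction

An anomaly detector assigns a score to each instance and raises an alarm when the score exceeds a threshold. The threshold is usually calibrated on normal data to meet a target false positive rate (FPR). Detectors are then compared by their true positive rate (TPR, or recall). Because labeled anomalies are scarce, it matters how much validation data such a comparison needs.

Ye, Chen and Zheng (2021) raised this question after observing that labeled training anomalies can both help and harm deep detectors. They called the difference in TPR the *relative scoring bias*, and their Theorem 3 bounds the error of its empirical version. The bound requires Lipschitz distribution and quantile functions, which excludes Gaussian scores. It also treats the two detectors separately, although both are evaluated on the same instances and their errors can largely cancel.

In this paper, we bound the estimation error in terms of the difficulty of the particular score distribution. Large deviation theory indicates what the exponent should be. The obstacle at a finite sample size is that the two thresholds are dependent order statistics. The event of a large error is then a union of infinitely many convex events, and a union bound over a grid of thresholds adds a $\log n$ term to the sample complexity. We show that this term can be avoided for every joint distribution.

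| Guarantee | Estimated thresholds | Finite sample | Arbitrary scores | Exact exponent |
|---|---|---|---|---|
| Normal approximation (Wieand et al., 1989) | Yes | No | No | No |
| Ye et al. (2021) | Yes | Yes | No | No |
| Uniform CDF bands (Massart, 1990) | Yes | Yes | Yes | No |
| Convex Sanov bound (Csiszár, 1984) | No | Yes | Yes | Yes |
| **Theorem 2** | Yes | Yes | Yes | Yes |

*Table 1: Guarantees for a difference in recall. Exactness of Theorem 2 is in the sense of Proposition 1.*

The paper makes three contributions:

- We prove an assumption-free tail bound for the empirical relative scoring bias. Its exponent is the Kullback–Leibler exponent, and its prefactor depends only on that exponent (Theorem 2).
- We show that the exponent cannot be improved and that a prefactor is unavoidable (Propositions 1 and 4).
- We derive the minimax sample complexity in the setting of Ye et al., and a finite sample bound whose leading term has the exact paired variance (Corollaries 5 and 6).

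To our knowledge, Theorem 2 is the first bound with all four properties in Table 1.

## 2 Related Work

**PAC guarantees for anomaly detection.** The closest work is Ye et al. (2021). It builds on the inequality of Massart (1990) and on Liu et al. (2018), who recover the anomaly distribution from an unlabeled mixture. Tong et al. (2018) and Li et al. (2022) use order statistics to control the error rates of a single detector. With labeled validation data, applying Massart's inequality to each class already improves $\alpha^{-2}$ to $\alpha^{-1}$, and we claim no novelty for that step alone.

**Comparison of ROC curves.** In biostatistics, $\xi$ is the difference of two sensitivities at a fixed specificity. Its asymptotic variance under smoothness is classical (Greenhouse and Mantel, 1950; Wieand et al., 1989), as is the joint normality of marginal sample quantiles (Babu and Rao, 1988). Hajek and Kang (2022) give finite sample bounds for one empirical ROC curve in the Lévy metric.

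**Large deviations.** The form of our exponent comes from Sanov's theorem and its extensions to statistical functionals (Groeneboom et al., 1979). Its role as an efficiency bound is due to Bahadur (1960). Asymptotic results cover one quantile (Fan, 2023) and the medians of independent samples (Rao and Wackerly, 1980). Finite sample bounds are known for convex events (Csiszár, 1984) and for a fixed finite partition (Agrawal, 2020; Mardia et al., 2020). Balsubramani (2026) gives an exact identity for general events. Our proof uses Csiszár's projection and conditioning arguments. The new step handles a partition that is chosen by the sample itself.

**Instance-optimal estimation.** Two-point benchmarks go back to Le Cam and to Donoho and Liu (1991). Juditsky and Nemirovski (2018) construct near-minimax estimators for functionals whose level sets are finite unions of convex sets. In location estimation, the two-point rate is not attainable adaptively in general (Compton and Valiant, 2025), but it is under suitable shape constraints (Wang and Gao, 2026).

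## 3 Problem Formulation

Let $s,s'$ be two scoring functions, trained independently of the validation data. Let $P_0$ and $P_a$ be the laws of the pair $(S,S')=(s(x),s'(x))$ on normal and abnormal instances. These are arbitrary probability measures on $\mathbb R^2$, and we write $P=(P_0,P_a)$.

The validation set consists of $n_0\ge1$ draws from $P_0$ and $n_1\ge1$ draws from $P_a$, all independent. Put $n=n_0+n_1$ and $\alpha=n_1/n$. If the labels are random, our statements hold conditionally on them. The target FPR is $1-q$, with $0<q<1$.

### 3.1 Relative Scoring Bias

For a CDF $F$, let $F^{-1}(u)=\inf\{z:F(z)\ge u\}$. For any pair of laws $Q=(Q_0,Q_a)$, let $\tau(Q)$ and $\tau'(Q)$ be the $q$-quantiles, in this sense, of $S$ and $S'$ under $Q_0$. The relative scoring bias is
$$\xi(Q)=Q_a\big(S\le\tau(Q)\big)-Q_a\big(S'\le\tau'(Q)\big).$$
We estimate $\xi=\xi(P)$ by $\hat\xi=\xi(\hat P)$, where $\hat P$ is the pair of empirical laws. The empirical thresholds $\hat\tau,\hat\tau'$ are the $k$-th smallest normal scores of the two detectors, with $k=\lceil n_0q\rceil$.

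Our upper bounds use only $k-1\le n_0q\le k$. They therefore also cover $k=\lfloor n_0q\rfloor+1$, which results from reading the maximum in Algorithm 1 of Ye et al. as a supremum.

### 3.2 The Cost of Changing the Bias

For a set $H\subseteq\mathbb R$, define
$$D(Q\|P)=(1-\alpha)\,\mathrm{KL}(Q_0\|P_0)+\alpha\,\mathrm{KL}(Q_a\|P_a),\qquad I(H)=\inf\{D(Q\|P):\xi(Q)\in H\},$$
with $\inf\emptyset=\infty$. We abbreviate $I_\epsilon=I(\{z:|z-\xi|>\epsilon\})$. A pair $Q$ of finite cost describes the same two scoring functions on reweighted data. Thus $I_\epsilon$ is the cost of the cheapest reweighting that moves the bias by more than $\epsilon$.

## 4 Finite Sample Analysis

### 4.1 Finite Sample Guarantee

**Notations.** The CDFs of $S$ under $P_0,P_a$ are $F_0,F_a$, and those of $S'$ are $F_0',F_a'$. Primes never denote derivatives. Put $G=F_a\circ F_0^{-1}$ and $G'=F_a'\circ F_0'^{-1}$, so that $\xi=G(q)-G'(q)$. We write $\mathbb P_Q$ for sampling from $Q$, and $\mathbb P=\mathbb P_P$. For $0<\delta<1$, let
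$$\kappa_\delta=\log(1/\delta)+2\log\log(e/\delta)+6,\qquad \sigma_q^2=q(1-q).$$

**Infinite sample case.** We first identify the best possible exponent as $n\to\infty$ with $\alpha$ fixed. Call a sequence of estimators $T_n$ *sound* if $\liminf_n\mathbb P_Q(T_n\in H)>0$ whenever $D(Q\|P)<\infty$ and $H$ is an open half-line containing $\xi(Q)$. This is weaker than consistency at every such $Q$.

**Proposition 1.** *Every sound sequence satisfies $\liminf_n\frac1n\log\mathbb P(|T_n-\xi|>\epsilon)\ge-I_\epsilon$. If $F_a$ and $F_a'$ are continuous, then $\hat\xi$ is sound and, for every $\epsilon>0$,*
$$\lim_{n\to\infty}\tfrac1n\log\mathbb P\big(|\hat\xi-\xi|>\epsilon\big)=-I_\epsilon .$$

**Finite sample case.** Our main result shows that this exponent governs the error at every sample size.

**Theorem 2.** *Let $P$, $q$, $n_0$ and $n_1$ be arbitrary. For every open or closed half-line $H$ and every real $J$ with $0\le J\le nI(H)$,*
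$$\mathbb P(\hat\xi\in H)\le(1+8J+4J^2)\,e^{-J}.\tag{1}$$
*In particular, if $nI_\epsilon\ge\kappa_\delta$, then $|\hat\xi-\xi|\le\epsilon$ with probability at least $1-\delta$.*

The proof is in Appendix C. It rests on the following inequality for two dependent order statistics, proved in Appendix B.

**Lemma 3.** *Let $(U_i,V_i)$, $i\le m$, be i.i.d. from a law $\Pi$ on $(0,1)^2$ with uniform marginals. Let $1\le k\le m$ satisfy $k-1\le mq\le k$. Let $\hat u$ and $\hat v$ be the $k$-th smallest of the $U_i$ and of the $V_i$, and define*
$$K(u,v)=\min\{\mathrm{KL}(R\|\Pi):\ R(U\le u)\le q\le R(V\le v)\}.$$
*Then $\mathbb P\big(mK(\hat u,\hat v)>t\big)\le8(1+t)e^{-t}$ for all $t>0$.*

The next proposition gives finite sample converses. It is proved with Proposition 1 in Appendix D.

**Proposition 4.**

*(a) For every $P$, if $nI_{2\epsilon}<\log\frac1{4\delta}$, then there is a $Q$ such that no estimator has error at most $\epsilon$ with probability at least $1-\delta$ under both $P$ and $Q$.*

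*(b) For every $J>0$, there is an instance and a half-line $H$ with $nI(H)=J$ and $\mathbb P(\hat\xi\in H)\ge\frac12Je^{-J}$.*

Part (a) applies even to an estimator that is told that the truth is $P$ or $Q$. The estimator $\hat\xi$ meets this benchmark at every $P$, up to a factor of two in accuracy and a factor in sample size that tends to one as $\delta\to0$.

Any lower bound on $I_\epsilon$ now gives an explicit guarantee. We record two, both proved in Appendix E. The first uses the assumptions of Ye et al.

**Corollary 5.** *Suppose that $F_a,F_a',F_0^{-1},F_0'^{-1}$ are Lipschitz with positive constants $\ell_a,\ell_a',\ell_0^-,\ell_0'^-$. Put $\Lambda=\ell_a\ell_0^-+\ell_a'\ell_0'^-$ and*
$$N_\epsilon=\frac1{\epsilon^2}\left(\frac1\alpha+\frac{\Lambda^2q(1-q)+\Lambda\epsilon}{1-\alpha}\right).$$
*If $n\ge2\kappa_\delta N_\epsilon$, then $|\hat\xi-\xi|\le\epsilon$ with probability at least $1-\delta$.*

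*Conversely, let $\delta\le1/8$ and $\epsilon\le\min(1,\Lambda)/72$. Any estimator with this guarantee on the whole class needs $n\ge cN_\epsilon\log(1/\delta)$, for a universal constant $c>0$.*

The minimax sample complexity is therefore $\Theta(N_\epsilon\log(1/\delta))$, jointly in all parameters.

The printed bound of Ye et al. contains the quotients $\ell_a/\ell_0^-$ and $\ell_a'/\ell_0'^-$, which should be products. Rescaling the scores sends the quotients to zero without changing the problem, and Corollary 5 shows that the dependence on $\Lambda$ is necessary.

The second guarantee accounts for the dependence between the detectors.

**Corollary 6.** *Suppose that $F_0,F_0'$ are continuous. Put $\gamma_j=\kappa_\delta/n_j$ and $r=\sigma_q\sqrt{2\gamma_0}+\gamma_0$. Choose any slopes $\beta,\beta'\ge0$, and let*
$$\rho=\sup_{|u-q|\le r}|G(u)-G(q)-\beta(u-q)|+\sup_{|u-q|\le r}|G'(u)-G'(q)-\beta'(u-q)|,$$
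*where $u\in(0,1)$. With $Y=\mathbf 1\{S\le\tau(P)\}$ and $Y'=\mathbf 1\{S'\le\tau'(P)\}$, let*
$$\nu_0=\mathrm{Var}_{P_0}(\beta Y-\beta'Y'),\qquad\nu_a=\mathrm{Var}_{P_a}(Y-Y'),\qquad\bar\beta=\beta+\beta'.$$
*Then, with probability at least $1-\delta$,*
$$|\hat\xi-\xi|\le\sqrt{2\kappa_\delta\Big(\frac{\nu_0}{n_0}+\frac{\nu_a}{n_1}\Big)}+2\Big(\rho+\bar\beta\sqrt{r\gamma_0}+\sqrt{\bar\beta r\gamma_1}+\gamma_1\Big).\tag{2}$$

### 4.2 Case Study

We illustrate the results on two families of scores, keeping $\alpha$ fixed.

**Gaussian scores.** A Lipschitz quantile function forces bounded support, so the earlier finite sample theorem does not apply to Gaussian scores. If $S\sim\mathcal N(\mu_0,\sigma_0^2)$ on normal data and $S\sim\mathcal N(\mu_a,\sigma_a^2)$ on abnormal data, then
$$G(u)=\Phi\big((\mu_0-\mu_a+\sigma_0\Phi^{-1}(u))/\sigma_a\big),$$
and likewise for $S'$. Taking $\beta,\beta'$ to be the derivatives at $q$ gives $\rho=O(r^2)$. The first term of (2) then contains exactly the classical asymptotic variance. The remaining terms are $O((\kappa_\delta/n)^{3/4})$ as $\kappa_\delta/n\to0$, whatever the dependence between the scores.

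**Detectors that agree at the operating point.** Let $q=1/2$, and let $P_0=P_a$ be uniform on $[0,\frac12]^2\cup[\frac12,1]^2$. The detectors flag the same instances but rank them independently on each side of the threshold. With $\beta=\beta'=1$ we have $\rho=\nu_0=\nu_a=0$, so the normal approximation is degenerate.

By (2), $O(\epsilon^{-4/3}\kappa_\delta)$ samples suffice. Appendix F shows that $I_\epsilon\le16\epsilon^{4/3}$ for $\epsilon<1/8$. By Proposition 4(a), the order $\epsilon^{-4/3}\log(1/\delta)$ is optimal at this instance.

## 5 Impact on the Evaluation of Anomaly Detectors

We now apply the results to three situations that arise in validation.

**Scenario 1: Deciding the direction of the bias.** Suppose that $\xi>0$, and let $H=(-\infty,0]$. By Theorem 2, $\hat\xi$ has the correct sign with probability $1-\delta$ once $nI(H)\ge\kappa_\delta$. If $nI(H)<\log\frac1{4\delta}$, inequality (9) below gives a $Q$ with $\xi(Q)\le0$ that no test separates from $P$ with both error probabilities at most $\delta$.

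The ratio of these two sample sizes tends to one as $\delta\to0$, uniformly in $P$. For $M$ comparisons, such as one per anomaly class, it suffices to use $\kappa_{\delta/M}$ in each.

**Scenario 2: Unlabeled validation anomalies.** Suppose that the second sample comes from $P_{\rm mix}=(1-\pi)P_0+\pi P_a$ with $\pi$ known, as in Liu et al. (2018). If $F_0,F_0'$ are continuous, the normal contributions cancel and $\xi(P_0,P_{\rm mix})=\pi\xi$. Theorem 2 then applies to $(P_0,P_{\rm mix})$ with accuracy $\pi\epsilon$. This is the setting in which the inverse square of the anomaly fraction arises.

**Scenario 3: Reporting a confidence interval.** The quantity $I_\epsilon$ depends on the unknown $P$. One might hope for a data-driven interval that is always as short as the error bound of Theorem 2. This is impossible, as we prove in Appendix F.

**Proposition 7.** *Fix $\delta<1/4$ and $q=\alpha=1/2$. Along a sequence $n\to\infty$, there are instances at which $|\hat\xi-\xi|=O(n^{-7/8})$ with probability at least $1-\delta$, and at which the following holds. Every interval with coverage $1-\delta$ on the class of Corollary 5, with all four constants equal to $2$, has length $\Omega(n^{-7/8}\sqrt{\log n})$ with probability at least $1-2\delta-o(1)$.*

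**Summary.** The empirical relative scoring bias adapts to the score distribution with no tuning and no logarithmic loss in $n$. Certifying that accuracy from the data can be strictly harder.

## 6 Conclusions and Future Work

We have proved a finite sample guarantee for the relative scoring bias that holds for arbitrary scores and has the exact exponent when the abnormal scores are continuous. It settles the minimax rate under the earlier Lipschitz assumptions and gives faster rates for detectors that nearly agree.

Two questions remain open. The best universal prefactor in (1) has order between $J$ and $J^2$, and we have not determined it. It would also be useful to characterize the shortest valid confidence interval at each distribution.

## Appendix A. Standard Tools

We write $Rf=\int f\,dR$, and $\mathrm{kl}(q\|u)$ for the divergence between Bernoulli laws.

**Uniform coordinates.** By the distributional transform (Rüschendorf, 2009), there is a law $\Pi$ on $(0,1)^2$ with uniform marginals whose image under $\Psi(u,v)=(F_0^{-1}(u),F_0'^{-1}(v))$ is $P_0$. This also holds when $P_0$ has atoms. Recall that $F_0^{-1}(u)\le z$ if and only if $u\le F_0(z)$.

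**Bernoulli divergence.** We have
$$\mathrm{kl}(q\|u)\le\gamma\quad\Longrightarrow\quad|u-q|\le\sigma_q\sqrt{2\gamma}+\gamma.\tag{3}$$
Indeed, $\mathrm{kl}(q\|u)=\int_q^u\frac{x-q}{x(1-x)}dx$ and $x(1-x)\le\sigma_q^2+|x-q|$. Hence $z=|u-q|/\sigma_q^2$ satisfies $z-\log(1+z)\le c:=\gamma/\sigma_q^2$. The left side increases in $z$. It is at least $c$ at $z=\sqrt{2c}+c$, because $1+\sqrt{2c}+c\le e^{\sqrt{2c}}$.

**Binomial point masses.** Every point mass $b$ of $\mathrm{Bin}(m-1,q)$ satisfies
$$mb\le\min(m,\sqrt m/\sigma_q).\tag{4}$$
This is clear for $m=1$. For $m\ge2$, Fourier inversion and $|\sin(x/2)|\ge|x|/\pi$ on $[-\pi,\pi]$ give
$$b\le\frac1{2\pi}\int_{-\pi}^{\pi}\big(1-4\sigma_q^2\sin^2\tfrac x2\big)^{(m-1)/2}dx\le\sqrt{\frac{\pi}{8(m-1)\sigma_q^2}}\le\frac1{\sigma_q\sqrt m}.$$

**Change of mean.** For any laws $R,\mu$ and any $f$ with values in an interval of length $c$,
$$|Rf-\mu f|\le\sqrt{2\,\mathrm{Var}_\mu(f)\,\mathrm{KL}(R\|\mu)}+\tfrac c3\,\mathrm{KL}(R\|\mu).\tag{5}$$
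To see this, combine the variational inequality $\lambda(Rf-\mu f)\le\mathrm{KL}(R\|\mu)+\log\mu e^{\lambda(f-\mu f)}$ with Bernstein's bound $\log\mu e^{\lambda(f-\mu f)}\le\lambda^2\mathrm{Var}_\mu(f)/(2-2c\lambda/3)$. Optimize over $0<\lambda<3/c$, and repeat with $-f$.

## Appendix B. Proof of Lemma 3

For given $u,v\in(0,1)$, write $A=\{U\le u\}$ and $B=\{V\le v\}$. These two sets cut the square into four cells.

**Step 1: The projection.** The law
$$R^\circ=q\,\Pi(\cdot\mid B)+(1-q)\,\Pi(\cdot\mid A^c)$$
is feasible and has finite divergence, so $K<\infty$. By data processing, we may restrict to densities that are constant on cells. The problem is then a convex minimization over a fixed compact set of cell masses, and the minimum is attained.

The cell masses of $\Pi$ are continuous in $(u,v)$, and KL is jointly lower semicontinuous. Hence $K$ is lower semicontinuous. By its definition, $K$ is nondecreasing in $u$ and nonincreasing in $v$.

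Let $R^*$ be the minimizer, and let $g=dR^*/d\Pi$ have value $g_C$ on the cell $C$. Let $(p_C)$ be any feasible vector of cell masses that vanishes on $\Pi$-null cells. The derivative of the objective at $R^*$ in the direction of $p$ is nonnegative, which gives Csiszár's projection inequality
$$\sum_Cp_C\log g_C\ge K(u,v).\tag{6}$$
In particular, $g_C>0$ whenever $p_C>0$, since otherwise that derivative would be $-\infty$.

**Step 2: Reduction to a curve.** Fix $t>0$. By Step 1, $\{v:mK(u,v)>t\}=(0,\bar v(u))$ for a nondecreasing function $\bar v$ with values in $[0,1]$. Fix $\lambda\in(0,1)$ and put $v(u)=\lambda\bar v(u)$. It suffices to prove
$$\mathbb P\big(\hat v\le v(\hat u)\big)\le8(1+t)e^{-t}$$
and then let $\lambda\uparrow1$.

Define $v_-<q<u_+$ by $\mathrm{kl}(q\|v_-)=\mathrm{kl}(q\|u_+)=t/m$. Since $k-1\le mq\le k$, the binomial Chernoff bound gives $\mathbb P(\hat v\le v_-)\le e^{-t}$ and $\mathbb P(\hat u\ge u_+)\le e^{-t}$. With $T=\{u<u_+:v(u)>v_-\}$, we obtain
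$$\mathbb P\big(\hat v\le v(\hat u)\big)\le2e^{-t}+\mathbb P\big(\hat u\in T,\ \hat v\le v(\hat u)\big).\tag{7}$$

Let $u\in T$ and $v=v(u)$, so that $mK(u,v)>t$. We claim that both constraints are tight at $R^*$. If $R^*(A)<q$, then by convexity $R^*$ also solves the problem with the single constraint $R(B)\ge q$. The value of that problem is $\mathrm{kl}(q\|v)\mathbf 1\{v<q\}<t/m$, a contradiction. Similarly, $R^*(B)>q$ would give $K=\mathrm{kl}(q\|u)\mathbf 1\{u>q\}<t/m$.

Therefore $R^*(A)=R^*(B)=q$, and data processing gives
$$mK(u,v)\ge\max\{t,\ m\,\mathrm{kl}(q\|u)\}.\tag{8}$$

**Step 3: Removing the point that sets the threshold.** Write $X_i=(U_i,V_i)$. Almost surely, exactly one point has $U_i=\hat u$. By exchangeability,
$$\mathbb P\big(\hat u\in T,\ \hat v\le v(\hat u)\big)=m\int\mathbf 1_T(u)\,\mathbb P(E_{u,y})\,\Pi(du,dy),$$
where
$$E_{u,y}=\{N_A=k-1,\ N_B+\mathbf 1\{y\le v\}\ge k\}.$$
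Here $v=v(u)$, and $N_A,N_B$ count the points among $X_1,\dots,X_{m-1}$ that lie in $A$ and $B$.

The removed point may lie in a cell where $g$ is very large, so we replace it by a mixture. Put $\theta=mq-k+1\in[0,1]$ if $y\le v$, and $\theta=0$ otherwise. Consider
$$\frac1m\Big(\sum_{i<m}\delta_{X_i}+\theta\,\Pi(\cdot\mid B)+(1-\theta)\,\Pi(\cdot\mid A^c)\Big).$$
On $E_{u,y}$, this law gives $A$ mass at most $(k-1+\theta)/m\le q$, and gives $B$ mass at least $(N_B+\theta)/m\ge q$. Almost surely it charges no $\Pi$-null cell, so (6) applies to it.

By Jensen's inequality, the $\Pi$-mean of $\log g$ is at most $\log\frac qv$ given $B$, and at most $\log\frac{1-q}{1-u}$ given $A^c$. Hence, almost surely on $E_{u,y}$,
$$W\prod_{i<m}g(X_i)\ge e^{mK(u,v)},\qquad W=\Big(\frac qv\Big)^{\theta}\Big(\frac{1-q}{1-u}\Big)^{1-\theta}.$$
Under $R^*$, the count $N_A$ has law $\mathrm{Bin}(m-1,q)$. Changing measure therefore gives
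$$\mathbb P(E_{u,y})\le b\,W e^{-mK(u,v)},\qquad b=\binom{m-1}{k-1}q^{k-1}(1-q)^{m-k}.$$

A weighted geometric mean is at most its larger term. Moreover, $\theta>0$ implies $v\ge\max(y,v_-)$. Thus
$$W\le1+\Big(\frac q{\max(y,v_-)}-1\Big)_++\frac{(u-q)_+}{1-u}.$$
Each term depends on at most one of $u$ and $y$. We can therefore integrate using only the uniform marginals of $\Pi$.

**Step 4: Integration.** By (4), for every $z\ge0$,
$$mb\big(\sigma_q\sqrt{2z/m}+z/m\big)\le\sqrt{2z}+z\le2z+\tfrac12 .$$
For the first term in the bound on $W$, (8) and (3) give a contribution of at most
$$mb\int_0^1e^{-\max\{t,\,m\,\mathrm{kl}(q\|u)\}}du=mb\int_t^\infty e^{-z}\,\mathrm{Leb}\{u:m\,\mathrm{kl}(q\|u)\le z\}\,dz\le\int_t^\infty(4z+1)e^{-z}dz=(4t+5)e^{-t}.$$

For the other two terms we use $e^{-mK}\le e^{-t}$. The second term integrates to
$$\int_0^1\Big(\frac q{\max(y,v_-)}-1\Big)_+dy=q\log\frac q{v_-}=\frac tm+(1-q)\log\frac{1-v_-}{1-q}\le\frac tm+(q-v_-).$$
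By (3) and (4), it contributes at most $(3t+\frac12)e^{-t}$.

The third term integrates to at most
$$\int_q^{u_+}\frac{u-q}{1-u}\,du\le\int_q^{u_+}\frac{u-q}{u(1-u)}\,du=\frac tm,$$
so it contributes at most $te^{-t}$.

Substituting into (7) gives $(8t+7.5)e^{-t}\le8(1+t)e^{-t}$. ∎

## Appendix C. Proof of Theorem 2

Exchanging $s$ and $s'$ negates the functional $\xi(\cdot)$, so we may assume that $H$ is unbounded above. Generate the normal sample as $\Psi(U_i,V_i)$, with $(U_i,V_i)\sim\Pi$ as in Appendix A. In the notation of Lemma 3 with $m=n_0$, we have $\hat\tau=F_0^{-1}(\hat u)$ and $\hat\tau'=F_0'^{-1}(\hat v)$. Put $Z=n_0K(\hat u,\hat v)$.

**Step 1: A support property.** We claim that, almost surely,
$$\Pi(U>x,\ V\le\hat v)>0\quad\text{for all }x<\hat u.$$
For rational $x$, the set $\mathcal Y_x=\{y:\Pi(U>x,V\le y)=0\}$ is an initial interval. Continuity of measure gives $\Pi(U>x,V\in\mathcal Y_x)=0$. Hence, almost surely, every sample point satisfies $\Pi(U>x,V\le V_i)>0$ for all rational $x<U_i$, and so for all real $x<U_i$.

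There are $n_0-k+1$ indices with $U_i\ge\hat u$ and $k$ indices with $V_i\le\hat v$. Some index has both properties, which proves the claim.

**Step 2: Reweighting the normal data.** Fix a normal sample with this property. At $(\hat u,\hat v)$, let $R_\eta=(1-\eta)R^*+\eta R^\circ$ for $0<\eta<1$, with $R^*$ and $R^\circ$ as in Appendix B. Then $R_\eta(V\le\hat v)\ge q$. For $x<\hat u$, Step 1 gives
$$R_\eta(U\le x)\le(1-\eta)q+\eta q\,\Pi(U\le x\mid V\le\hat v)<q.$$

Let $Q_0^\eta$ be the image of $R_\eta$ under $\Psi$. If $z<\hat\tau$, then $F_0(z)<\hat u$, so $Q_0^\eta(S\le z)=R_\eta(U\le F_0(z))<q$. Also $Q_0^\eta(S'\le\hat\tau')\ge q$. The thresholds of $Q_0^\eta$ therefore satisfy
$$\tau\ge\hat\tau,\qquad\tau'\le\hat\tau'.$$
By data processing and convexity, $\limsup_{\eta\to0}n_0\,\mathrm{KL}(Q_0^\eta\|P_0)\le Z$.

**Step 3: Reweighting the abnormal data.** We use the conditioning argument of Csiszár (1984). Given the normal sample, $\hat\xi$ is the average of $\phi=\mathbf 1\{S\le\hat\tau\}-\mathbf 1\{S'\le\hat\tau'\}$ over the abnormal sample. Let $p$ be the conditional probability that $\hat\xi\in H$, and suppose that $p>0$.

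Condition the abnormal sample on this event. The resulting law has divergence $\log(1/p)$ from $P_a^{\otimes n_1}$, and its $n_1$ marginals all equal one law $Q_a$. Divergence from a product measure is superadditive, so $n_1\mathrm{KL}(Q_a\|P_a)\le\log(1/p)$. Moreover, $Q_a\phi$ is the mean of $\hat\xi$ given the event, so it lies in $H$.

By Step 2, $\xi(Q_0^\eta,Q_a)\ge Q_a\phi$, and hence $\xi(Q_0^\eta,Q_a)\in H$. Letting $\eta\to0$ gives
$$J\le nI(H)\le Z+\log(1/p).$$
Thus $p\le\min(1,e^{Z-J})$, which also holds when $p=0$.

**Step 4: Averaging.** By Lemma 3,
$$\mathbb P(\hat\xi\in H)\le e^{-J}\,\mathbb E\,e^{\min(Z,J)}=e^{-J}\Big(1+\int_0^Je^t\,\mathbb P(Z>t)\,dt\Big)\le(1+8J+4J^2)e^{-J}.$$

For the last assertion, apply this bound to $(\xi+\epsilon,\infty)$ and $(-\infty,\xi-\epsilon)$ with $J=\kappa_\delta$. With $l=\log(1/\delta)$, we have $1+\kappa_\delta\le7(1+l)$ and $e^{-\kappa_\delta}=\delta e^{-6}(1+l)^{-2}$. The total probability is at most $8(1+\kappa_\delta)^2e^{-\kappa_\delta}\le392e^{-6}\delta<\delta$. ∎

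## Appendix D. Proofs of Propositions 1 and 4

**Proof of Proposition 1.** The lower bound is Bahadur's change of measure. Take $Q$ with $D=D(Q\|P)<\infty$ and $\xi(Q)\in H$, where $H$ is $(\xi+\epsilon,\infty)$ or $(-\infty,\xi-\epsilon)$. The log-likelihood ratio $\mathcal L_n$ of the sample satisfies $\mathcal L_n/n\to D$ in $\mathbb P_Q$-probability. For $\eta>0$,
$$\mathbb P(T_n\in H)\ge e^{-n(D+\eta)}\,\mathbb P_Q\big(T_n\in H,\ \mathcal L_n\le n(D+\eta)\big).$$
By soundness, the last factor has a positive lower limit. Let $\eta\to0$ and optimize over $Q$.

Now let $F_a,F_a'$ be continuous, and suppose that $D(Q\|P)<\infty$ and $\xi(Q)>x$. Since $Q_a\ll P_a$, there is a $z<\tau(Q)$ with $Q_a(S\le z)-Q_a(S'\le\tau'(Q))>x$. Since $Q_0(S\le z)<q$, we have $\mathbb P_Q(\hat\tau>z)\to1$. Since $Q_0(S'\le\tau'(Q))\ge q$, the central limit theorem gives $\liminf\mathbb P_Q(\hat\tau'\le\tau'(Q))\ge\frac12$.

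The law of large numbers for the abnormal sample now gives $\liminf\mathbb P_Q(\hat\xi>x)\ge\frac12$. Lower half-lines are symmetric, so $\hat\xi$ is sound. Theorem 2 supplies the matching upper bound. ∎

**Proof of Proposition 4.** (a) The inequality of Bretagnolle and Huber (1979) gives, for every event $E$,
$$\max\{\mathbb P(E),\ \mathbb P_Q(E^c)\}\ge\tfrac14e^{-nD(Q\|P)}.\tag{9}$$
Choose $Q$ with $|\xi(Q)-\xi|>2\epsilon$ and $nD(Q\|P)<\log\frac1{4\delta}$. For an estimator $T$, apply (9) to $E=\{|T-\xi|>\epsilon\}$.

(b) Take $n_0=2$, $n_1=1$, $q=\frac12$, $S\equiv0$ and $H=[1,\infty)$. Let $S'$ be uniform on $(0,1)$ under $P_0$. Under $P_a$, let $S'$ take values in $(0,\frac12]$ with
$$P_a(S'>v)=\min\Big\{1,\frac{e^{-J}}{4v(1-v)}\Big\},\qquad0<v<\tfrac12 .$$
A pair $Q$ of finite cost with $\xi(Q)=1$ must have $v=\tau'(Q)\in(0,\frac12)$. For a given $v$, the least value of $nD(Q\|P)$ is
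$$2\,\mathrm{kl}(\tfrac12\|v)-\log P_a(S'>v)=\max\{J,\,-\log(4v(1-v))\}.$$
Thus $nI(H)=J$. The threshold $\hat\tau'$ has density $2(1-v)$, so
$$\mathbb P(\hat\xi=1)\ge\int_{e^{-J}/2}^{1/2}\frac{e^{-J}}{2v}\,dv=\tfrac12Je^{-J}.\qquad∎$$

## Appendix E. Proofs of Corollaries 5 and 6

Let $Q$ have finite divergences $x_0=\mathrm{KL}(Q_0\|P_0)$ and $x_a=\mathrm{KL}(Q_a\|P_a)$. Let $R$ have density $(dQ_0/dP_0)\circ\Psi$ with respect to $\Pi$, so that $\mathrm{KL}(R\|\Pi)=x_0$. Let $u,v$ be the $q$-quantiles of its marginals.

These marginals are continuous, so $R(U\le u)=R(V\le v)=q$. Also $\tau(Q)=F_0^{-1}(u)$ and $\tau'(Q)=F_0'^{-1}(v)$. Data processing and (3) give
$$|u-q|,\ |v-q|\le\sigma_q\sqrt{2x_0}+x_0.\tag{10}$$
With $\phi=\mathbf 1\{S\le\tau(Q)\}-\mathbf 1\{S'\le\tau'(Q)\}$, we have
$$\xi(Q)-\xi=[G(u)-G(q)]-[G'(v)-G'(q)]+(Q_a\phi-P_a\phi).\tag{11}$$

**Proof of Corollary 5.** *Upper bound.* Write $D=D(Q\|P)$, $c_1=\frac1\alpha+\frac{\Lambda^2\sigma_q^2}{1-\alpha}$ and $c_2=\frac\Lambda{1-\alpha}$. By (10), (11), Pinsker's inequality and Cauchy–Schwarz,
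$$|\xi(Q)-\xi|\le\Lambda(\sigma_q\sqrt{2x_0}+x_0)+\sqrt{2x_a}\le\sqrt{2c_1D}+c_2D.$$
If the right side exceeds $\epsilon$, then either $c_2D\ge\epsilon$ or $2c_1D\ge(\epsilon-c_2D)^2$. In both cases $2(c_1+c_2\epsilon)D\ge\epsilon^2$. Hence $I_\epsilon\ge1/(2N_\epsilon)$, and Theorem 2 applies.

*Lower bound.* By symmetry, assume $L=\ell_a\ell_0^-\ge\Lambda/2$. Rescale $S$ so that $\ell_0^-=2$ and $\ell_a=L/2$. Throughout, let $S'$ be independent of $S$, with fixed laws that satisfy its constraints. In the base instance, $S$ is uniform on $[0,1]$ under $P_0$ and uniform on $[q-2/L,q+2/L]$ under $P_a$.

For the first alternative, give the two halves of the abnormal interval masses $\frac12\pm3\epsilon$. The density stays below $L/2$, the bias moves by $3\epsilon$, and $x_a\le36\epsilon^2$. By (9), a valid estimator needs
$$n_1\ge\frac{1}{36\epsilon^2}\log\frac1{4\delta}.$$

For the second alternative, change only the normal law of $S$. Put $h=9\epsilon/L\le\min(\frac14,\frac2L)$, and suppose first that $q\ge\frac12$.

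- If $h\le1-q$, spread mass $q$ uniformly on $[0,q-h]$ and mass $1-q$ uniformly on $[q-h,1]$. Then $x_0=\mathrm{kl}(q\|q-h)\le4h^2/(1-q+h)$.
- If $h>1-q$, use the uniform law on $[0,1-h/q]$. Then $x_0=-\log(1-h/q)\le4h\le8h^2/(1-q+h)$.

For $q<\frac12$, reflect the construction for $1-q$ through $z\mapsto1-z$.

In every case the support is an interval on which the density is at least $\frac12$, so the quantile function is $2$-Lipschitz. The threshold moves by $h$, the bias moves by $Lh/4>2\epsilon$, and $x_0\le8h^2/(\sigma_q^2+h)$. By (9), a valid estimator needs
$$n_0\ge\frac{L^2\sigma_q^2+9L\epsilon}{648\,\epsilon^2}\log\frac1{4\delta}.$$
Combine the two bounds, using $L\ge\Lambda/2$ and $\log\frac1{4\delta}\ge\frac13\log\frac1\delta$. ∎

**Proof of Corollary 6.** By Theorem 2, it suffices to bound $|\xi(Q)-\xi|$ by the right side of (2) whenever $n_0x_0+n_1x_a\le\kappa_\delta$. For such $Q$, we have $x_0\le\gamma_0$ and $x_a\le\gamma_1$, and (10) gives $|u-q|,|v-q|\le r$.

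Put $\psi=\beta\mathbf 1\{U\le u\}-\beta'\mathbf 1\{V\le v\}$. The difference of the two brackets in (11) is within $\rho$ of
$$\beta(u-q)-\beta'(v-q)=\Pi\psi-R\psi.$$
Since $F_0,F_0'$ are continuous, $Y=\mathbf 1\{U\le q\}$ and $Y'=\mathbf 1\{V\le q\}$ almost surely under $\Pi$. The triangle inequality for standard deviations gives
$$\mathrm{sd}_\Pi(\psi)\le\sqrt{\nu_0}+\bar\beta\sqrt r,\qquad\mathrm{sd}_{P_a}(\phi)\le\sqrt{\nu_a}+\sqrt{2(\bar\beta r+\rho)}.$$
The second bound uses $|G(u)-G(q)|+|G'(v)-G'(q)|\le\bar\beta r+\rho$. Applying (5) to $\psi$ and to $\phi$,
$$|\xi(Q)-\xi|\le\sqrt{2\nu_0x_0}+\sqrt{2\nu_ax_a}+\rho+\bar\beta\Big(\sqrt{2r\gamma_0}+\frac{\gamma_0}3\Big)+2\sqrt{(\bar\beta r+\rho)\gamma_1}+\frac{2\gamma_1}3 .$$
Bound the first two terms by Cauchy–Schwarz. For the others, use $\gamma_0\le r$ and $2\sqrt{\rho\gamma_1}\le\rho+\gamma_1$. This gives (2). ∎

## Appendix F. Additional Proofs for Sections 4.2 and 5

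In both constructions, $q=\frac12$ and $P_0=P_a$ has uniform marginals. Write $\phi_{u,v}=\mathbf 1\{S\le u\}-\mathbf 1\{S'\le v\}$.

For $u=\frac12-h$ with $0<h\le\frac14$, let $Q_0^u$ rescale $P_0$ on $[0,\frac12]^2$ and $[\frac12,1]^2$ so that the first square has mass $1/(4u)$. Both medians of $Q_0^u$ equal $u$. Bounding KL by the $\chi^2$-divergence gives $\mathrm{KL}(Q_0^u\|P_0)\le h^2/u^2\le16h^2$.

**Detectors that agree at the operating point.** Here $P_a\phi_{u,u}=0$ and $P_a\phi_{u,u}^2=4uh\in[h,2h]$. Let $Q_a$ have density $1+\sqrt h\,\phi_{u,u}$ with respect to $P_a$. Then $\xi(Q_0^u,Q_a)\ge h^{3/2}$ and $\mathrm{KL}(Q_a\|P_a)\le2h^2$, while $\xi=0$. Letting $h\downarrow\epsilon^{2/3}$ gives $I_\epsilon\le16\epsilon^{4/3}$. ∎

**Proof of Proposition 7.** For large even $N$, put $n_0=n_1=m=N^4$ and $w=N^{-3}$. Let $P_0=P_a$ be uniform on the union of the squares $[iw,(i+1)w]^2$, $0\le i<N^3$. Then $\xi=0$.

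*Accuracy of $\hat\xi$.* Put $\gamma=\kappa_\delta/m$. Let $Q$ satisfy $nD(Q\|P)\le\kappa_\delta$ and have thresholds $u,v$. Then $Q_0\phi_{u,v}=0$ and $P_0\phi_{u,v}=u-v$. Since $|S-S'|\le w$, we also have $P_0\phi_{u,v}^2\le|u-v|+2w$.

By (5), both $|u-v|$ and $|\xi(Q)-(u-v)|$ are at most $\sqrt{2(|u-v|+2w)\gamma}+\gamma$. It follows that
$$|\xi(Q)|=O(\sqrt{w\gamma}+\gamma)=O(m^{-7/8}).$$
Theorem 2 gives the same bound for $|\hat\xi|$ with probability at least $1-\delta$.

*Length of a valid interval.* Put $M=\lfloor\sqrt N\rfloor$ and $\eta=\sqrt{(\log M)/N}$. For $1\le j\le M$, let $u_j=\frac12-(j-\frac12)w$ and $\phi_j=\phi_{u_j,u_j}$. Under $P_a$, the functions $\phi_j$ have disjoint supports, mean zero and second moment $w/2$.

Let $Q^j$ have normal law $Q_0^{u_j}$ and abnormal density $1+\eta\phi_j$ with respect to $P_a$. For large $N$, the instance $P$ and all the $Q^j$ belong to the stated class. Each $Q^j$ has the same bias
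$$\xi(Q^j)=\eta w/2=\Theta\big(m^{-7/8}\sqrt{\log m}\big).$$

The normal samples under $Q^j$ and $P$ have divergence at most $16mM^2w^2=O(1/N)$. The uniform mixture over $j$ of the abnormal sample laws has $\chi^2$-divergence
$$\frac{(1+\eta^2w/2)^m-1}{M}\le M^{-1/2}$$
from $P_a^{\otimes m}$. Hence $\frac1M\sum_j\mathbb P_{Q^j}$ is within $o(1)$ of $\mathbb P$ in total variation.

Under $\mathbb P$, a valid interval therefore contains $\eta w/2$ with probability at least $1-\delta-o(1)$. It also contains $0$ with probability at least $1-\delta$. So its length is at least $\eta w/2$ with probability at least $1-2\delta-o(1)$. ∎
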